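\documentclass{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{The Euclidean norm of the error in the block conjugate gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meurant and Tich\'{y} extended the bounds on the $A$-norm of the error from the conjugate gradient (CG) algorithm to each system solved by block CG (BCG). We show how far such an extension can go for the Euclidean norm, assuming exact arithmetic and no rank deficiency. The residual norms and the $A$-norms of the errors of one BCG system are always those of some CG run. In a complete CG run, these two sequences determine the Euclidean norms of the errors. In BCG the same formula gives only a lower bound, and every sequence strictly above it occurs with two right-hand sides. We then bound, in closed form, the factor by which the error can grow in $d$ iterations when the condition number is at most $\kappa$. The bound is optimal for every block size $m\ge2$ whenever it is at least one. In particular, for $m\ge2$, monotonicity is guaranteed if and only if $\kappa\le\kappa_1\approx21.27$. Finally, we find the best upper bound that can be computed from the BCG coefficients and an underestimate of the smallest eigenvalue.
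\end{abstract}

\section{Introduction}

The block conjugate gradient (BCG) algorithm of D.P.~O'Leary \cite{ol} solves $AX=B$ for a symmetric positive definite matrix $A$ of order $n$ and $m$ right-hand sides at once. G.~Meurant and P.~Tich\'{y} \cite{mt} used block Gauss and Gauss-Radau rules to bound the $A$-norm of the error of each system; see also \cite{zds}. Their formulas are matrix versions of those for the conjugate gradient (CG) algorithm \cite{book}.

For CG there is an equally good theory for the Euclidean norm. The error decreases at each iteration \cite[Theorem~6:3]{hs}, and its norm can be expressed and bounded in terms of the coefficients \cite{m05,eos,ha}. Our goal is to find out how much of this is true for BCG. Let $\varepsilon_k$ be the error of one system at iteration $k$. We obtain three results, all in exact arithmetic and without rank deficiency.

The first one concerns the whole convergence curve. Meurant \cite{m20} showed that the residual norms and the decreasing $A$-norms of the errors can be prescribed in CG. No freedom is then left for $\|\varepsilon_k\|$. We prove that, with $m=2$, the norms $\|\varepsilon_k\|$ can also be prescribed, anywhere strictly above their CG values, and that they are never below these values. Prescribed residuals for block GMRES were studied by M.~Kub\'{\i}nov\'{a} and K.M.~Soodhalter \cite{ks}.

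The second result takes the conditioning into account. For $\kappa>1$ and $d\ge1$, let
\begin{equation}\label{eq-G}
G_d(\kappa)=\frac{1}{(d+1)\tanh((d+1)\eta)-d\tanh(d\eta)},\qquad
\eta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\end{equation}
We prove that $\|\varepsilon_{k+d}\|\le G_d(\kappa)\|\varepsilon_k\|$ if the condition number of $A$ is at most $\kappa$. When $G_d(\kappa)\ge1$, the constant cannot be lowered for any $k\ge0$ or any $m\ge2$. The best earlier bound that we know, $\sqrt\kappa/\cosh(d\eta)$, follows from the Chebyshev bound and the equivalence of norms. For large $\kappa$, it is too large by a factor of about $4d+2$. It excludes growth only for $d\gtrsim\frac14\sqrt\kappa\log(4\kappa)$, whereas the exact threshold is about $0.32\sqrt\kappa$. Putting $d=0$ in \eqref{eq-G} gives $(\kappa+1)/(2\sqrt\kappa)$, which T.~Chen and D.~Persson \cite{cp} found as the sharp constant comparing the CG error with the best Euclidean approximation.

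The third result is the optimal upper bound on $\|\varepsilon_k\|$ given the information used by the block Gauss-Radau rule of \cite{mt}. For $m=1$, this problem was solved by E.~Hallman \cite{ha}.

\smallskip

Section~\ref{s-rel} collects the relations we need. The convergence curves are constructed in section~\ref{s-pres}. The growth bound is derived in section~\ref{s-grow}, and its optimality is proved in section~\ref{s-opt}. The computable bound is the subject of section~\ref{s-best}. Section~\ref{s-ex} gives an example that can be checked by hand.

\smallskip

We write $\|\cdot\|$ for the Euclidean norm, $\lambda_1$ and $\lambda_n$ for the smallest and largest eigenvalues of $A$, and $j\vee k$ for $\max(j,k)$. For symmetric matrices, $M\succ N$ means that $M-N$ is positive definite. The $j$th column of an identity matrix is $e_j$, and $E_j=e_j\otimes I_m$.

\section{The relations satisfied by the BCG errors}\label{s-rel}

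Let $R_k=B-AX_k$ and
\[
\mathcal K_k=\mathrm{colspan}\{R_0,AR_0,\dots,A^{k-1}R_0\}.
\]
Whenever we speak of $X_k$, we assume that $\dim\mathcal K_k=km$. All our examples satisfy this assumption. The iterate $X_k$ is determined by two conditions \cite{ol,mt}: the columns of $X_k-X_0$ belong to $\mathcal K_k$, and those of $R_k$ are orthogonal to $\mathcal K_k$. As in \cite{mt}, we put
\[
\mathfrak E_k=(X-X_k)^TA(X-X_k),\qquad\Theta_k=\mathfrak E_k-\mathfrak E_{k+1}.
\]
The matrix $\Theta_k$ is available in BCG and gives the Gauss lower bounds.

For $j\le k$, the columns of $X_k-X_j$ are in $\mathcal K_k$. The columns of $A^iR_j$ are in $\mathcal K_{i+j+1}$. Hence,
\begin{equation}\label{eq-orth}
R_j^TA^{-1}R_k=\mathfrak E_{j\vee k},\qquad R_k^TA^iR_j=0\quad\mbox{for }0\le i<k-j.
\end{equation}

Multiplying $B$ and $X_0$ from the right by a nonsingular matrix multiplies all the iterates by that matrix. It is therefore enough to study the first system, for which we write
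\[
\varepsilon_k=(X-X_k)e_1,\quad r_k=A\varepsilon_k,\quad\rho_k=\|r_k\|^2,\quad a_k=\varepsilon_k^TA\varepsilon_k.
\]
Note that $\varepsilon_k$ is the $A$-orthogonal projection of any vector of $\varepsilon_0+\mathcal K_k$ onto the $A$-orthogonal complement of $\mathcal K_k$.

Let $0<\mu<\lambda_1$, and let $R_0,\dots,R_k$ have full column rank. The Gauss-Radau matrices of \cite[section~7]{mt} are given by $\Theta_0^{(\mu)}=R_0^TR_0/\mu$ and
\begin{equation}\label{eq-GR}
[\Theta_{j+1}^{(\mu)}]^{-1}=(\Theta_j^{(\mu)}-\Theta_j)^{-1}+\mu(R_{j+1}^TR_{j+1})^{-1},\qquad j<k.
\end{equation}
It is proved in \cite{mt} that $\Theta_j^{(\mu)}\succ\Theta_j\succ0$ for $j<k$. The diagonal entries of $\Theta_k^{(\mu)}$ are the Gauss-Radau upper bounds on those of $\mathfrak E_k$.

\section{Prescribing the norms}\label{s-pres}

We first show that \eqref{eq-orth} can be used to define $A$. This is a block form of the construction in \cite{m20}; compare also the factorizations in \cite{tms}. In this section, entries and blocks are numbered from $0$ to $q-1$.

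\begin{lemma}\label{l-inv}
Let $\Phi_0,\dots,\Phi_{q-1}$ be nonsingular matrices of order $m$, and let $\mathfrak E_0\succ\dots\succ\mathfrak E_{q-1}\succ\mathfrak E_q=0$. The matrix $C$ with blocks
\[
C_{j,k}=\Phi_j^{-T}\mathfrak E_{j\vee k}\Phi_k^{-1}
\]
is positive definite. For $A=C^{-1}$, $B=E_1\Phi_0$, and $X_0=0$, BCG finds the solution at iteration $q$. For $k<q$, its residual is $R_k=E_{k+1}\Phi_k$, its error matrix is $\mathfrak E_k$, and block $j$ of $X-X_k$ is $\Phi_j^{-T}\mathfrak E_{j\vee k}$.
\end{lemma}

\begin{proof}
With $o_i=e_1+\dots+e_{i+1}$, we have
\begin{equation}\label{eq-sum}
[\mathfrak E_{j\vee k}]_{j,k}=\sum_{i=0}^{q-1}(o_io_i^T)\otimes(\mathfrak E_i-\mathfrak E_{i+1}).
\end{equation}
The vectors $o_i$ form a basis of $\mathbb R^q$, so this matrix and $C$ are positive definite.

Define $R_k=E_{k+1}\Phi_k$ for $k<q$, $R_q=0$, and $Y_k=C(R_0-R_k)$. Then $R_j^TY_k=\mathfrak E_j-\mathfrak E_{j\vee k}$, which is zero for $j\ge k$. Thus the columns of $Y_k$ lie in $\mathcal S_k=\mathrm{colspan}\{R_0,\dots,R_{k-1}\}$. Since $R_k=R_0-AY_k$, induction gives $\mathcal S_k\subseteq\mathcal K_k$, and equality holds because $\dim\mathcal S_k=km$. As $R_k$ is orthogonal to $\mathcal S_k$, the BCG iterate is $Y_k$. The other claims follow from $X-X_k=CR_k$.
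\end{proof}

\smallskip

We call numbers $\rho_0,\dots,\rho_{q-1}>0$ and $a_0>\dots>a_{q-1}>0$ a \emph{history}. Given a history, we define $\widetilde A$ and $h_k$ by
\[
\widetilde A^{-1}=\left[\frac{a_{j\vee k}}{\sqrt{\rho_j\rho_k}}\right]_{j,k},\qquad
h_k=\sum_{j=0}^{q-1}\frac{a_{j\vee k}^2}{\rho_j}.
\]
By Lemma~\ref{l-inv} with $m=1$, CG applied to $\widetilde A\tilde x=\sqrt{\rho_0}\,e_1$ from zero has this history. Its error $\tilde\varepsilon_k$ has entries $a_{j\vee k}/\sqrt{\rho_j}$, so that $\|\tilde\varepsilon_k\|^2=h_k$. By \eqref{eq-orth} with $i=1$, the matrix $\widetilde A$ is tridiagonal.

\begin{theorem}\label{t-shadow}
Consider BCG with any block size, and assume that $r_{q-1}\ne0$. Then the numbers $\rho_k$ and $a_k$, $k<q$, of the first system form a history. The eigenvalues of $\widetilde A$ lie in $[\lambda_1,\lambda_n]$, and
\begin{equation}\label{eq-range}
h_k\le\|\varepsilon_k\|^2\le a_k/\lambda_1,\qquad k=0,\dots,q-1.
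\end{equation}
If $m=1$ and $r_q=0$, the first inequality is an equality.
\end{theorem}

\begin{proof}
By \eqref{eq-orth}, the vectors $r_k$ are orthogonal and $a_k-a_{k+1}=\|\varepsilon_k-\varepsilon_{k+1}\|_A^2$. So $a_k\ge a_{q-1}>0$ and $r_k\ne0$. It follows that $r_k\ne r_{k+1}$, and the decrease is strict.

The matrix $Q$ with columns $r_k/\sqrt{\rho_k}$ satisfies $Q^TQ=I$, and \eqref{eq-orth} gives
\[
Q^TA^{-1}Q=\widetilde A^{-1},\qquad Q^T\varepsilon_k=\tilde\varepsilon_k.
\]
The first identity locates the eigenvalues of $\widetilde A$. The second gives the lower bound in \eqref{eq-range}, and the upper bound is obvious. If $m=1$ and $r_q=0$, then $\varepsilon_k$ belongs to $\mathcal K_q$, which is the range of $Q$.
\end{proof}

\smallskip

Thus one BCG system cannot be distinguished from a CG run by its history. For instance, the recurrence \eqref{eq-GR} with $m=1$, applied to the diagonal entries $(\Theta_j)_{1,1}$ and $\rho_j$ only, still gives an upper bound on $a_k$. The next theorem shows that the Euclidean norm behaves quite differently, and that \eqref{eq-range} cannot be improved.

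\begin{theorem}\label{t-any}
Let a history of length $q$ be given.
\begin{enumerate}
\item[(i)] Let $f_k>h_k$, $k<q$, be arbitrary. There is a BCG problem with $m=2$ and $n=2q$ whose first system has the given history and satisfies $\|\varepsilon_k\|^2=f_k$ for all $k<q$.
\item[(ii)] Let $\mu>0$ be smaller than all the eigenvalues of $\widetilde A$, and let $0<\delta<1$. There is a BCG problem with $m=2$, $n=2q$, and $\lambda_1>\mu$ whose first system has the given history and satisfies $\|\varepsilon_k\|^2>(1-\delta)a_k/\mu$ for all $k<q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $t>0$ and real numbers $c_j$, $y_j$, and $w_j\ne0$ for $j<q$. Put $a_q=c_q=0$ and $\mathfrak E_q=0$. We apply Lemma~\ref{l-inv} with
\[
\Phi_j^{-T}=\begin{pmatrix}\rho_j^{-1/2}&0\\y_j&w_j\end{pmatrix},\qquad
\mathfrak E_j-\mathfrak E_{j+1}=\begin{pmatrix}a_j-a_{j+1}&c_j-c_{j+1}\\[2pt]
c_j-c_{j+1}&\dfrac{(c_j-c_{j+1})^2}{a_j-a_{j+1}}+t\end{pmatrix}\succ0.
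\]
The first columns of $\Phi_j$ and $\mathfrak E_j$ are $(\sqrt{\rho_j},0)^T$ and $(a_j,c_j)^T$. So the first system has the given history. The first entries of the blocks of $\varepsilon_k$ form the vector $\tilde\varepsilon_k$, and the second entries form a vector $g_k$ with
\begin{equation}\label{eq-g}
(g_k)_j=y_ja_{j\vee k}+w_jc_{j\vee k}.
\end{equation}
Neither $r_k$ nor $\varepsilon_k$ depends on $t$.

(i) Let $w_0=1$ and $y_0=0$. For $j\ge1$, let $w_j=\zeta$ and $y_j=-\zeta c_j/a_j$. By \eqref{eq-g}, we have to solve
\[
\|g_k\|^2=c_k^2+\zeta^2\sum_{1\le j<k}\Bigl(c_k-\frac{a_k}{a_j}c_j\Bigr)^2=f_k-h_k,\qquad k<q,
\]
for $c_0,\dots,c_{q-1}$. When $\zeta=0$, a solution is $c_k=\sqrt{f_k-h_k}$, and the Jacobian matrix $\mathrm{diag}(2c_k)$ is nonsingular. The implicit function theorem gives a solution for small $\zeta>0$.

(ii) The matrix $(1-\delta)(\widetilde A/\mu-I)$ is tridiagonal and positive definite. So it equals $N^TN$ with $N$ upper bidiagonal. Entry $j$ of $N\tilde\varepsilon_k$ is a combination of $a_{j\vee k}$ and $a_{(j+1)\vee k}$ with coefficients independent of $k$. Hence there are numbers $z_j$ and $y_j$ such that
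\[
(N\tilde\varepsilon_k)_j=z_j\quad(k\le j),\qquad(N\tilde\varepsilon_k)_j=y_ja_k\quad(k>j).
\]
We use these $y_j$, together with $w_j=\zeta^{-j}$ and $c_j=\zeta^j(z_j-y_ja_j)$. By \eqref{eq-g}, $g_k\to N\tilde\varepsilon_k$ as $\zeta\to0$. Therefore,
\[
\varepsilon_j^T\varepsilon_k\to\tilde\varepsilon_j^T\bigl(\delta I+(1-\delta)\widetilde A/\mu\bigr)\tilde\varepsilon_k.
\]
Let $M=[a_{j\vee k}]_{j,k}=[\tilde\varepsilon_j^T\widetilde A\tilde\varepsilon_k]_{j,k}$. The vectors $\tilde\varepsilon_k$ are linearly independent and $\widetilde A/\mu\succ I$. So we can fix $\zeta>0$ such that
\begin{equation}\label{eq-between}
M/\mu\succ[\varepsilon_j^T\varepsilon_k]_{j,k}\succ(1-\delta)M/\mu.
\end{equation}
The diagonal entries give the required lower bounds.

It remains to choose $t$. Write $A^{-1}=C(t)$. By \eqref{eq-sum}, the limit $C(0)$ is positive semidefinite of rank at most $q$. Its range is therefore spanned by the $q$ independent vectors $\varepsilon_k=C(0)r_k$. Let $\tau>0$ be its largest eigenvalue. A corresponding eigenvector has the form $v=\sum\alpha_k\varepsilon_k=C(0)r$, where $r=\sum\alpha_kr_k$. Then
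\[
\|v\|^2=v^TC(0)r=\tau\,v^Tr=\tau\,\alpha^TM\alpha,
\]
and \eqref{eq-between} yields $\tau<1/\mu$. By continuity, $\lambda_1>\mu$ for small $t>0$.
\end{proof}

\smallskip

The numbers $h_k$ tend to zero when all the $\rho_j$ tend to infinity. Hence, with two right-hand sides, any finite positive sequence can be the sequence $\|\varepsilon_k\|$, while any strictly decreasing positive sequence of the same length is the sequence $\|\varepsilon_k\|_A$.

\section{How fast the error can grow}\label{s-grow}

Theorem~\ref{t-any} puts no restriction on the conditioning. We now fix $\kappa>1$ and $d\ge1$, and we write $G=G_d(\kappa)$. Since $\cosh\eta=(\kappa+1)/(\kappa-1)$, the ratio of the endpoints of
\[
J=[\cosh\eta-1,\ \cosh\eta+1]
\]
is $\kappa$. From \eqref{eq-G},
\begin{equation}\label{eq-Ginv}
\frac1G=\tanh((d+1)\eta)+\frac{d\sinh\eta}{\cosh(d\eta)\cosh((d+1)\eta)}>0.
\end{equation}
So $G\ge1$ means that $d\sinh\eta\le e^{-(d+1)\eta}\cosh(d\eta)$, that is,
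\begin{equation}\label{eq-thr}
d\,(e^{2\eta}-1)\le1+e^{-2d\eta}.
\end{equation}
The left-hand side increases with $\eta$ and the right-hand side decreases. Hence there is a unique $\kappa_d$ for which $G=1$, and $G>1$ exactly when $\kappa>\kappa_d$.

We need a polynomial adapted to the Euclidean norm. Define $\beta$, $\gamma$, and $s$ by
\[
\beta=e^{-\gamma}=\frac{\cosh(d\eta)}{\cosh((d+1)\eta)},\qquad s=\cosh\eta-\cosh\gamma.
\]
Then $0<\gamma<\eta$, so that $0<s<\cosh\eta-1$. Let $C_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. With $z=\cosh\eta-\lambda$, put
\[
F(\lambda)=C_d(z)-\beta C_{d+1}(z),\quad W(\lambda)=U_{d-1}(z)-\beta U_d(z),\quad\omega(\lambda)=(1-z^2)W(\lambda).
\]
Such combinations are familiar from the Bernstein--Szeg\H{o} weights \cite[section~2.6]{sz}. For $z=\cos\psi$ we have
\begin{equation}\label{eq-phase}
F+\mathrm i\,W\sin\psi=e^{\mathrm id\psi}(1-\beta e^{\mathrm i\psi}).
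\end{equation}
Taking squared moduli gives the polynomial identity
\begin{equation}\label{eq-pell}
F^2+(1-z^2)W^2=1+\beta^2-2\beta z=2\beta(\lambda-s).
\end{equation}
Our choice of $\beta$ makes $F(0)=0$.

\begin{lemma}\label{l-p}
The number $c=F'(0)$ is positive, and $\omega(0)=2scG\sinh\eta$. The polynomial $p(\lambda)=F(\lambda)/(c\lambda)$ has degree $d$ and satisfies $p(0)=1$ and
\begin{equation}\label{eq-p}
\lambda^2p(\lambda)^2\le4G^2s(\lambda-s),\qquad\lambda\in J,
\end{equation}
with equality at the zeros of $\omega$.
\end{lemma}

\begin{proof}
We use $C_j'=jU_{j-1}$ and $U_{j-1}(\cosh\eta)=\sinh(j\eta)/\sinh\eta$. They give
\begin{align*}
c&=\frac{\beta(d+1)\sinh((d+1)\eta)-d\sinh(d\eta)}{\sinh\eta}=\frac{\cosh(d\eta)}{G\sinh\eta},\\
W(0)&=\frac{\sinh(d\eta)-\beta\sinh((d+1)\eta)}{\sinh\eta}=-\frac1{\cosh((d+1)\eta)}=-\frac{\beta}{cG\sinh\eta}.
\end{align*}
At $\lambda=0$, identity \eqref{eq-pell} reads $W(0)^2\sinh^2\eta=2\beta s$. Hence $\beta=2sc^2G^2$, and
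\[
\omega(0)=-W(0)\sinh^2\eta=2scG\sinh\eta.
\]
On $J$ we have $|z|\le1$, and \eqref{eq-pell} gives $F^2\le2\beta(\lambda-s)$, with equality where $\omega=0$. Dividing by $c^2$ yields \eqref{eq-p}.
\end{proof}

\smallskip

By \eqref{eq-orth}, the vectors $u=\varepsilon_k$ and $v=\varepsilon_{k+d}$ satisfy
\begin{equation}\label{eq-uv}
v^TAu=v^TAv,\qquad v^TA^iu=0,\quad i=2,\dots,d+1.
\end{equation}
We use the coefficients of $p$ as multipliers for these relations. Combining orthogonality relations into a nonnegative quadratic form is a standard device in performance estimation; see \cite{dt}.

\begin{theorem}\label{t-grow}
If $\lambda_n/\lambda_1\le\kappa$, then for every block size, every $k\ge0$, and every $d\ge1$,
\[
\|\varepsilon_{k+d}\|\le G_d(\kappa)\,\|\varepsilon_k\|.
\]
\end{theorem}

\begin{proof}
Scaling $A$ and $B$ by the same positive number does not change the errors. So we may assume that the spectrum of $A$ lies in $J$. By \eqref{eq-p}, the quadratic form
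\[
Q_\lambda(x,y)=sG^2x^2-\lambda p(\lambda)\,xy+(\lambda-s)y^2
\]
is nonnegative for $\lambda\in J$. Let $u_j$ and $v_j$ be the coordinates of $u$ and $v$ in an orthonormal basis of eigenvectors of $A$. Since $p(0)=1$, relations \eqref{eq-uv} give $v^TAp(A)u=v^TAv$. Therefore,
\begin{equation}\label{eq-Q}
s\,(G^2\|u\|^2-\|v\|^2)=\sum_jQ_{\lambda_j}(u_j,v_j),
\end{equation}
and the right-hand side is nonnegative.
\end{proof}

\section{Optimality of the growth bound}\label{s-opt}

In this section we assume that $G\ge1$. We first construct vectors which satisfy \eqref{eq-uv} and for which every term in \eqref{eq-Q} vanishes. As in A.~Greenbaum's construction for the $A$-norm \cite{gr}, the eigenvalues are placed where the polynomial inequality is an equality. Here there are $d+2$ such points, and the signs of $p$ do not alternate between the first two. The weights will compensate for this with a linear factor, whose zero is located in the following lemma.

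\begin{lemma}\label{l-nodes}
Assume that $G\ge1$. The polynomial $\omega$ has $d+2$ simple zeros $\xi_0<\dots<\xi_{d+1}$, of which the first and the last are the endpoints of $J$. The polynomial $p$ is positive on $[0,\xi_1]$, and $p(\xi_j)$ has the sign $(-1)^{j-1}$ for $j\ge1$. Moreover, the numbers
\[
\sigma=\frac{\sinh\gamma}{G\sinh\eta},\qquad\xi_*=\frac{s}{1-\sigma}
\]
satisfy $0<\sigma<1$ and $\xi_0<\xi_*<\xi_1$.
\end{lemma}

\begin{proof}
The argument of \eqref{eq-phase} is $\varphi(\psi)=d\psi+\arg(1-\beta e^{\mathrm i\psi})$. It is smooth on $[0,\pi]$, with
\[
\varphi(0)=0,\qquad\varphi(\pi)=d\pi,\qquad\varphi'(0)=d-\frac1{e^\gamma-1}.
\]
By \eqref{eq-thr}, $d(e^\gamma-1)<d(e^\eta-1)<2/(e^\eta+1)<1$. So $\varphi'(0)<0$, and there are angles $0=\psi_0<\psi_1<\dots<\psi_{d+1}=\pi$ with $\varphi(\psi_j)=(j-1)\pi$ for $j\ge1$. The points $\xi_j=\cosh\eta-\cos\psi_j$ are zeros of $\omega$, which has degree $d+2$. The signs of $p(\xi_j)$ follow from \eqref{eq-phase}. In particular, all the $d$ zeros of $p$ are real and larger than $\xi_1$. Since $p(0)=1$, we have $p>0$, $p'<0$, and $p''\ge0$ on $[0,\xi_1]$.

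The definition of $\gamma$ and the addition formulas give
\begin{equation}\label{eq-gam}
\frac{\sinh\gamma}{\sinh\eta}=\frac{\tanh(d\eta)+\tanh((d+1)\eta)}2,\qquad
\frac{\tanh(\gamma/2)}{\tanh(\eta/2)}=\tanh((d+\tfrac12)\eta).
\end{equation}
From \eqref{eq-thr} we get $2d\eta\le1+e^{-2d\eta}$. This forces $d\eta<2/3$, because $e^{-4/3}<1/3$. The first relation in \eqref{eq-gam} and $G\ge1$ then show that $0<\sigma<5/6$. Hence $\xi_*<6s$.

Since $\xi_0=\cosh\eta-1$, the inequality $\xi_*>\xi_0$ is equivalent to
\[
\sigma>\frac{\cosh\gamma-1}{\cosh\eta-1},\qquad\mbox{that is,}\qquad\frac1G>\frac{\tanh(\gamma/2)}{\tanh(\eta/2)}.
\]
This holds by \eqref{eq-Ginv} and the second relation in \eqref{eq-gam}.

It remains to prove that $\xi_1>6s$. Let $g(\lambda)=2G\sqrt{s(\lambda-s)}/\lambda$. We have $p\le g$ on $J$, with equality at the interior point $\xi_1$. So the derivatives also agree there. Writing $\xi_1=s(1+y^2)$ with $y>0$, we obtain
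\[
p(\xi_1)=\frac{2Gy}{1+y^2},\qquad\frac{\xi_1p'(\xi_1)}{p(\xi_1)}=\frac{1-y^2}{2y^2}.
\]
As $p'(\xi_1)<0$, we have $y>1$. By convexity and $G\ge1$,
\[
1=p(0)\ge p(\xi_1)-\xi_1p'(\xi_1)\ge\frac{3y^2-1}{y(1+y^2)}.
\]
This means that $(y-1)(y^2-2y-1)\ge0$. Hence $y\ge1+\sqrt2$, and $\xi_1\ge(4+2\sqrt2)s>6s$.
\end{proof}

\begin{lemma}\label{l-pair}
Assume that $G\ge1$, and let $\Lambda=\mathrm{diag}(\xi_0,\dots,\xi_{d+1})$. There are nonzero vectors $u$ and $v$ which satisfy \eqref{eq-uv} with $A=\Lambda$, such that $\|v\|=G\|u\|$ and the vectors $\Lambda u,\dots,\Lambda^du,u-v$ are linearly independent.
\end{lemma}

\begin{proof}
Since $\omega(0)>0$, the sign of $\omega'(\xi_j)$ is $(-1)^{j+1}$. By Lemma~\ref{l-nodes}, the two right-hand sides in
\[
u_jv_j=\frac{\xi_j-\xi_*}{\xi_j^2\,\omega'(\xi_j)},\qquad
\frac{v_j}{u_j}=\frac{\xi_jp(\xi_j)}{2(\xi_j-s)},\qquad j=0,\dots,d+1,
\]
are nonzero and have the same sign. So these equations define real numbers $u_j>0$ and $v_j$.

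For a polynomial $f$ and a point $t$ with $\omega(t)\ne0$, Lagrange interpolation gives
\[
\sum_j\frac{f(\xi_j)}{\omega'(\xi_j)}=0\quad(\deg f\le d),\qquad
\sum_j\frac{f(\xi_j)}{(\xi_j-t)\,\omega'(\xi_j)}=-\frac{f(t)}{\omega(t)}\quad(\deg f\le d+1).
\]
The first formula shows that $v^T\Lambda^iu=0$ for $i=2,\dots,d+1$. We use the second one with $f=\lambda-\xi_*$ and $t=0$, and then with $f=(\lambda-\xi_*)p$ and $t=s$. It yields
\[
v^T\Lambda u=\frac{\xi_*}{\omega(0)},\qquad v^T\Lambda v=\frac{(\xi_*-s)\,p(s)}{2\omega(s)}.
\]
At $\lambda=s$ we have $z=\cosh\gamma$, and \eqref{eq-pell} gives $|\omega(s)|=|F(s)|\sinh\gamma$. Both $\omega(s)$ and $F(s)=cs\,p(s)$ are positive because $0<s<\xi_0$. Using $\xi_*-s=\sigma\xi_*$ and Lemma~\ref{l-p}, we get
\[
v^T\Lambda v=\frac{\sigma\xi_*}{2cs\sinh\gamma}=\frac{\xi_*}{2csG\sinh\eta}=v^T\Lambda u.
\]
Thus \eqref{eq-uv} holds. Each form $Q_{\xi_j}$ has a zero discriminant, and the choice of $v_j/u_j$ makes $Q_{\xi_j}(u_j,v_j)=0$. So \eqref{eq-Q} gives $\|v\|=G\|u\|$.

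The vectors $\Lambda u,\dots,\Lambda^du$ are independent since the $\xi_j$ are distinct and positive and $u_j\ne0$. If $u-v$ were in their span, we would have $v=f(\Lambda)u$ with $\deg f\le d$. The polynomials $2(\lambda-s)f$ and $\lambda p$ would then agree at $d+2$ points, and hence everywhere. This contradicts $p(s)>0$.
\end{proof}

\smallskip

We now have to realize $u$ and $v$ as BCG errors. Taking $u-v$ as a second right-hand side is not enough when $d>1$, since BCG would also use its products with the powers of $A$. We therefore hide $u-v$ behind large components on additional eigenvectors, so that it becomes available only at the last iteration.

\begin{theorem}\label{t-opt}
Let $m\ge2$, $k\ge0$, $d\ge1$, and $\kappa\ge\kappa_d$. There is a positive definite diagonal matrix $A$ of order $m(k+d)+1$ and condition number $\kappa$ for which
\[
\sup_B\frac{\|\varepsilon_{k+d}\|}{\|\varepsilon_k\|}=G_d(\kappa).
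\]
Here $X_0=0$, and $B$ ranges over the block vectors with $\dim\mathcal K_{k+d}=m(k+d)$.
\end{theorem}

\begin{proof}
Take $\Lambda$, $u$, and $v$ from Lemma~\ref{l-pair}. Let $A=\mathrm{diag}(\Lambda,\Lambda_1,\dots,\Lambda_m)$, where $\Lambda_l$ is diagonal of order $n_l$, possibly zero, with
\[
n_1=k,\qquad n_2=k+d-1,\qquad n_l=k+d\quad(l\ge3).
\]
We choose the new eigenvalues in $J$ so that all the eigenvalues of $A$ are distinct. Let $\pi_l(\lambda)=\det(I-\lambda\Lambda_l^{-1})$, and let $o_l$ be the vector with ones in the positions of $\Lambda_l$ and zeros elsewhere. Then $\pi_l(A)o_l=0$, and $\pi_l(\Lambda)$ is nonsingular. Vectors corresponding to $\Lambda$ are padded with zeros. For $t>0$, the columns of $B$ are
\[
b_1=\pi_1(\Lambda)^{-1}\Lambda u+t\,o_1,\quad b_2=\pi_2(\Lambda)^{-1}(u-v)+t\,o_2,\quad b_l=t\,o_l\quad(l\ge3).
\]
We have $\pi_1(A)\varepsilon_0=u$, $\pi_1(0)=1$, and $\deg\pi_1=k$. Hence $u\in\varepsilon_0+\mathcal K_k$ for every $t$. So $\varepsilon_k$ and $\varepsilon_{k+d}$ are the $A$-orthogonal projections of the fixed vector $u$ onto the $A$-orthogonal complements of $\mathcal K_k$ and $\mathcal K_{k+d}$.

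The space $\mathcal K_k$ is spanned by the vectors $A^ib_l/t$, $0\le i<k$. As $t\to\infty$, they tend to the vectors $A^io_l$. These limits are independent because $n_l\ge k$, and they are $A$-orthogonal to $u$. Therefore, $\varepsilon_k\to u$.

The space $\mathcal K_{k+d}$ is spanned by the $m(k+d)$ vectors
\[
A^ib_l/t\quad(0\le i<n_l),\qquad A^i\pi_1(A)b_1=\Lambda^{i+1}u\quad(0\le i<d),\qquad\pi_2(A)b_2=u-v.
\]
Their limits are independent by Lemma~\ref{l-pair}. So $\mathcal K_{k+d}$ has full dimension for large $t$, and the corresponding projectors converge. The limit space contains $u-v$, and it is $A$-orthogonal to $v$ by \eqref{eq-uv}. Therefore, $\varepsilon_{k+d}\to v$, and the ratio of the norms tends to $G$. Theorem~\ref{t-grow} shows that it never exceeds $G$.
\end{proof}

\begin{corollary}\label{c-thr}
Fix $m\ge2$, $k\ge0$, and $d\ge1$. The inequality $\|\varepsilon_{k+d}\|\le\|\varepsilon_k\|$ holds for all problems with condition number at most $\kappa$ if and only if $\kappa\le\kappa_d$. We have
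\[
\kappa_1=\left(\frac{\sqrt{1+\sqrt2}+1}{\sqrt{1+\sqrt2}-1}\right)^2\approx21.27,\qquad
\lim_{d\to\infty}\frac{d}{\sqrt{\kappa_d}}=\frac{y_0}2\approx0.32,
\]
where $2y_0=1+e^{-2y_0}$. For fixed $d$ and $\kappa\to\infty$, the worst-case growth factor is asymptotic to $\sqrt\kappa/(4d+2)$.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{t-grow} and~\ref{t-opt}. Equality in \eqref{eq-thr} gives $e^{2\eta}=1+\sqrt2$ for $d=1$, and $d\eta\to y_0$ as $d\to\infty$. Finally, $\eta\sim2/\sqrt\kappa$ as $\kappa\to\infty$, and $1/G\sim(2d+1)\eta$ for fixed $d$.
\end{proof}

\section{The best upper bound from the BCG coefficients}\label{s-best}

The Gauss-Radau bound of \cite{mt} immediately gives $\|\varepsilon_k\|^2\le(\Theta_k^{(\mu)})_{1,1}/\mu$. By Theorem~\ref{t-any}~(ii), the history of one system does not allow a better conversion between the two norms. Let us see what can be gained from the full matrix coefficients. We extend to blocks the idea of Hallman \cite{ha} of describing the possible errors by an ellipsoid.

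Fix a problem, an iteration $k\ge1$ for which $R_0,\dots,R_k$ have full column rank, and $0<\mu<\lambda_1$. We call a problem of any order \emph{compatible} if its smallest eigenvalue exceeds $\mu$ and it has the same matrices $R_j^TR_j$, $j\le k$, and $\Theta_j$, $j<k$. These matrices determine all the coefficients of the first $k$ iterations. Put
\[
H=[\Theta_k^{(\mu)}]^{-1},\qquad S=\sum_{j=0}^k(R_j^TR_j)^{-1}.
\]
Since $(\Theta_j^{(\mu)}-\Theta_j)^{-1}\succ[\Theta_j^{(\mu)}]^{-1}$, recurrence \eqref{eq-GR} shows that $H\succ\mu S$.

We need the following facts from \cite[sections~2--4 and~7]{mt}. The block Lanczos algorithm started from $R_0=V_1\Phi_0$ generates orthonormal blocks $\mathcal V_k=(V_1,\dots,V_k)$ and $V_{k+1}$ with
\[
A\mathcal V_k=\mathcal V_kT_k+V_{k+1}\Gamma_kE_k^T,\qquad R_k=(-1)^kV_{k+1}\Phi_k.
\]
The matrices $T_k$, $\Gamma_k$, and $\Phi_0$ determine $\Phi_k$ and the BCG data above. Moreover, $H=\Phi_k^{-1}\Delta\,\Phi_k^{-T}$, where
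\[
\Delta=\mu I_m+\Gamma_kE_k^T\bigl((T_k-\mu I)^{-1}-T_k^{-1}\bigr)E_k\Gamma_k^T.
\]

\begin{theorem}\label{t-best}
Under these assumptions, the supremum of $\|\varepsilon_k\|^2$ over the compatible problems is
\begin{equation}\label{eq-best}
\nu_k=\min_{0<\tau\le\mu}\frac{e_1^T(H-\tau S)^{-1}e_1}{4\tau},
\end{equation}
and the supremum of $\|\varepsilon_k\|_A^2$ is $(\Theta_k^{(\mu)})_{1,1}$. Furthermore,
\begin{equation}\label{eq-four}
\frac{(\Theta_k^{(\mu)})_{1,1}}{4\mu}\le\nu_k\le\frac{(\Theta_k^{(\mu)})_{1,1}}{\mu}.
\end{equation}
\end{theorem}

\begin{proof}
Consider a compatible problem, and write $A$ in an orthonormal basis starting with the columns of $(\mathcal V_k,V_{k+1})$. The leading block is $T_k\succ\mu I$. Let $Z$ be its Schur complement in $A$. Comparing $Z$ with the Schur complement of $T_k-\mu I$ in $A-\mu I$, we see that $A\succ\mu I$ is equivalent to
\[
Z\succ Z_\mu\equiv\mathrm{diag}(\Delta,\mu I).
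\]
Conversely, if we keep $T_k$, $\Gamma_k$, and $\Phi_0$, every $Z\succ Z_\mu$ of order $m+1$ defines a compatible problem.

In this basis, the first $km$ entries of $r_k$ vanish. The others form a vector $w$, which is $(-1)^k\Phi_ke_1$ padded with zeros. The corresponding part of $\varepsilon_k$ is $f=Z^{-1}w\ne0$. Hence,
\begin{equation}\label{eq-ell}
f^TZ_\mu f<f^Tw.
\end{equation}
Every $f$ satisfying \eqref{eq-ell} is obtained in this way. Indeed, $g=w-Z_\mu f$ has $g^Tf>0$, and
\[
Z=Z_\mu+\frac{gg^T}{g^Tf}+I-\frac{ff^T}{f^Tf}
\]
satisfies $Z\succ Z_\mu$ and $Zf=w$.

Split $f$ into its first $m$ entries $f_1$ and the rest $f_2$, and let $y=R_k^T\varepsilon_k=(-1)^k\Phi_k^Tf_1$. Condition \eqref{eq-ell} becomes
\[
y^THy+\mu\|f_2\|^2<e_1^Ty.
\]
By \eqref{eq-orth}, $R_j^T\varepsilon_k=y$ for all $j\le k$. The blocks $R_j$ are mutually orthogonal and span $\mathcal K_{k+1}$. Therefore,
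\[
\|\varepsilon_k\|_A^2=e_1^Ty,\qquad\|\varepsilon_k\|^2=y^TSy+\|f_2\|^2.
\]
By the Cauchy--Schwarz inequality, the maximum of $e_1^Ty$ on the ellipsoid $y^THy\le e_1^Ty$ is $e_1^TH^{-1}e_1$, attained at $y=H^{-1}e_1$. This proves the claim for the $A$-norm. Taking the supremum over $f_2$ first, we also get
\[
\mu\sup\|\varepsilon_k\|^2=\max\bigl\{e_1^Ty-y^T(H-\mu S)y:\ y^THy\le e_1^Ty\bigr\}.
\]
The objective is concave, and the constraint is convex and strictly feasible. By Lagrangian duality, the maximum equals
\[
\min_{t\ge1}\,\max_y\bigl\{t\,e_1^Ty-y^T(tH-\mu S)y\bigr\}=\min_{t\ge1}\frac t4\,e_1^T\Bigl(H-\frac\mu tS\Bigr)^{-1}e_1,
\]
where $t-1$ is the multiplier. Setting $\tau=\mu/t$ gives \eqref{eq-best}. The lower bound in \eqref{eq-four} follows from $(H-\tau S)^{-1}\succ H^{-1}$. The upper bound follows from the choice $\tau=\mu/2$, for which $H-\tau S\succ H/2$.
\end{proof}

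\smallskip

The statement on the $A$-norm is the expected extremal property of a Gauss-Radau rule. It says that the upper bound of \cite{mt} cannot be improved with the same information. For the Euclidean norm, \eqref{eq-four} shows that at most a factor of two can be gained over the simple conversion. Every $\tau\in(0,\mu]$ in \eqref{eq-best} gives a valid bound, and only one more matrix of order $m$, namely $S$, has to be updated.

\section{A small example}\label{s-ex}

Let $X_0=0$ and
\[
A=\begin{pmatrix}1&&\\&25&\\&&100\end{pmatrix},\qquad
B=\begin{pmatrix}0&-5\\300&2\\300&1\end{pmatrix}.
\]
The solution of the first system is $\varepsilon_0=(0,12,3)^T$. Its first BCG iterate is $(-20,8,4)^T$. Indeed, this vector is a multiple of the second column of $B$, and its residual $(20,100,-100)^T$ is orthogonal to both columns. So $\varepsilon_1=(20,4,-1)^T$.

The squared $A$-norm of the error drops from $4500$ to $900$, and the Gauss lower bound $3600$ is a good estimate of its initial value. In the same iteration, the squared Euclidean norm rises from $153$ to $417$. The growth factor of the norm is about $1.65$, close to the worst possible value $G_1(100)\approx1.77$.

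\section{Conclusion}

Measured by residual norms and $A$-norms, each system in BCG behaves like a CG run on a matrix with no wider spectral interval. For the Euclidean norm, the analogy already ends at block size two. The CG formula becomes a lower bound, and every curve strictly above it is possible. With a bounded condition number, the error can grow over $d$ iterations exactly when $\kappa>\kappa_d$, and $G_d(\kappa)$ is then the worst-case factor. Computable upper bounds still exist, and \eqref{eq-best} is the best one for the data used by the block Gauss-Radau rule.

We do not claim that $G_d(\kappa)$ is optimal when $\kappa<\kappa_d$. It is not optimal for large $d$, since it tends to one while the Chebyshev bound tends to zero. The examples of Theorem~\ref{t-opt} generally use components of very different sizes, and they do not tell how often growth occurs in applications. The effect of rounding errors on \eqref{eq-best} also remains to be studied.

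\end{document}
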